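# Minimizing Age of Information with Soft Updates When the Decay Rate Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the soft update system of Bastopcu and Ulukus, in which the age of a receiver starts at zero, grows between meetings with a provider, and decays gradually during them. At most $N$ meetings of total duration $T_c$ are scheduled in advance over a session of length $T$. We ask how much is lost if the decay rate is unknown, and measure the loss by the worst-case ratio to the known-rate optimum. For exponentially decaying age and $N\ge2$, an explicit schedule is within a factor $1+2\sqrt2/3$ of the optimum at every rate, and no smaller constant works for all parameters. For linearly decaying age, the best ratio is unbounded, and we determine it within an additive constant of 4. For fixed $r=T_c/(T-T_c)$ and $N\to\infty$, it equals $\big(r/(6\ln(1+r))\big)^{2/3}N^{1/3}+19/30+o(1)$. Its supremum over $r$ is asymptotic to $N/\ln^2N$. Finally, for fixed $r$, one schedule serves all continuous nondecreasing decay laws with a ratio asymptotically at most $3^{2/3}$ times that of the linear model.

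## I. Introduction

We consider a provider who must fix a calendar of meetings without knowing how quickly the receiver absorbs information. The meetings are the *soft updates* of Bastopcu and Ulukus [1], which model human interactions and social media use. During an update, the age decays either exponentially or linearly, with a rate parameter $\alpha$. In both models, [1] shows that $N$ updates of equal duration are optimal, and finds their start times.

These start times depend on $\alpha$. For a human receiver, however, neither $\alpha$ nor the current age is easy to observe. Moreover, a lecture or a broadcast serves many receivers, each with a different $\alpha$. We therefore ask whether one schedule can be nearly optimal for all of them.

Most work on age of information treats updates that act instantaneously [2], [3]. The models closest to [1] allow partial updates [4], distortion constraints [5], or age-dependent update durations [6]. Unknown system statistics have been handled by learning from observations [7], which are not available here. Our criterion is the competitive ratio [8], which has been applied to hard updates, e.g., in [9]. The linear model is a fluid queue with prescheduled input, and fluid relaxations and worst-case formulations are established tools for the related problem of appointment scheduling [10], [11]. To our knowledge, the loss due to an unknown soft update rate has not been studied.

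In this paper, we show that the two models of [1] behave very differently when $\alpha$ is unknown. In the exponential model with $N\ge2$, the loss is at most $1+2\sqrt2/3\approx1.943$, and this constant is sharp. For large $T_c$, our schedule uses equal gaps and updates of decreasing duration.

In the linear model, we find the loss within an additive constant for all $N$, $T$ and $T_c$. For fixed $T$ and $T_c$, it grows as $N^{1/3}$, and we determine it up to $o(1)$. This growth persists when $\alpha$ is known to lie in any fixed open interval around the critical rate $(T-T_c)/T_c$. The intuition is as follows. Ending the updates a time $D$ early makes them denser, which protects receivers slightly slower than critical and limits their loss to order $1/D$. However, it causes a loss of order $ND^2$ for faster receivers.

Finally, we assume only that the decay speed is a continuous nondecreasing function of the age. For fixed $T$ and $T_c$, this raises the loss by a factor of at most $3^{2/3}+o(1)$ over the linear model.

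## II. System Model and the Problem

Let $0<T_c<T$. A policy consists of at most $N$ update periods in $[0,T]$, of total duration at most $T_c$, chosen in advance. Let $u(t)$ be the indicator of these periods. The age starts at $a(0)=0$ and grows with unit slope when $u=0$. When $u=1$, it follows $\dot a=-f(a)$, and it stays at zero if it reaches zero. The decay law $f$ is nonnegative, continuous and nondecreasing. The exponential model is $f(a)=\alpha a$, and the linear model is $f(a)=\alpha$.

Let $A_T=\int_0^Ta(t)\,dt$, and let $A_T^*(f)$ be its infimum over policies when $f$ is known. For a class $\mathcal F$ of decay laws, our problem is

$$R_{\mathcal F}=\inf_u\ \sup_{f\in\mathcal F}\ \frac{A_T(u,f)}{A_T^*(f)}.\tag{1}$$

We write $R_{\rm exp}$ and $R_{\rm lin}$ for the two models with $\alpha\in(0,\infty)$, and $R_{\rm all}$ for the class of all decay laws.

Enlarging the update periods never increases the age, so we assume that $T_c$ is used completely. Scaling time and age together preserves the three classes, and leaves $\alpha$ unchanged in the linear model. We therefore normalize

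$$T-T_c=1,\qquad T_c=r,\qquad T=1+r,\qquad \delta=r/T.$$

As in [1], $s_i$ and $c_i$ are the durations of the $i$th aging and update periods, and $x_i$ and $y_i$ are the ages at the start and end of the $i$th update. Let $y_0=0$ and $z=a(T)$. The area over the aging periods is $Q/2$, where

$$Q=z^2+\sum_i(x_i^2-y_i^2).\tag{2}$$

This area is at least $\sum_i s_i^2/2$. On the other hand, updating throughout $[0,T_c]$ gives $A_T=1/2$ for every $f$. Hence,

$$A_T^*\ge\frac1{2(N+1)},\qquad R_{\mathcal F}\le N+1.\tag{3}$$

## III. Exponentially Decaying Age Model

Let $b=1/\alpha$. In our normalization, the minimum age found in [1, Section III] satisfies $2A_T^*=1$ for $b\ge1$, and

$$2A_T^*=2b-b^2+\frac{(1-b)^2}{M},\qquad M=1+N\tanh\frac{r}{2Nb},\qquad\text{for }b\le1.\tag{4}$$

Let $h_i=\sum_{j\ge i}c_j$ be the update time remaining after the $i$th aging period. Define $m=\sum_i s_ih_i$ and $w=1-z=\sum_i(x_i-y_i)$. The $i$th update contributes an area of $b(x_i-y_i)$, so

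$$2A_T=Q+2bw,\qquad z=\sum_i s_ie^{-h_i/b},\qquad w\le m/b.\tag{5}$$

Throughout this section, $\eta=2\sqrt2/3$ and $\rho=1+\eta$.

We call a policy *regular* if, after a possibly empty update at time zero, it consists of $n$ aging periods of length $\epsilon=1/n$, separated by updates with $c_1\ge\dots\ge c_{n-1}>0$. The initial update contributes no area, and we leave it unnumbered.

For a regular policy, $y_i=(y_{i-1}+\epsilon)e^{-c_i/b}$, so the $y_i$ are nondecreasing by induction. Thus, $x_i\le z$ and $y_i\le z-\epsilon$, and (2) gives

$$Q\le z^2+w(2z-\epsilon)=1-w^2-\epsilon w.\tag{6}$$

The first lemma shows that a small value of $m$ protects all slow receivers.

**Lemma 1.** *A regular policy with $2m\le\eta$ satisfies $A_T\le\rho A_T^*$ for all $b\ge3/8$.*

**Proof:** By (5) and (6), $2A_T\le1+2bw-w^2\le1+b^2$. We have $1+b^2\le\rho(2b-b^2)$ at $b=3/8$ and at $b=3/4$, and hence between them by convexity. By (4), this settles $b\le3/4$.

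For $b\ge3/4$, we have $w\le\eta/(2b)\le b$. Since $2bw-w^2$ increases for $w\le b$, we get $2A_T\le\rho-2/(9b^2)$. This settles $b\ge1$. For $b\le1$, we have $\rho b^2(1-b)^2\le1/8<2/9$, so $2A_T\le\rho-\rho(1-b)^2\le2\rho A_T^*$. ∎

Next, we give the policy for large update budgets.

**Lemma 2.** *Let $N\ge2$ and $r\ge\sqrt2(1-N^{-1/2})$. Consider the regular policy with $n=N$ and*

$$c_i=\sqrt{2(i+1)/N}-\sqrt{2i/N},\qquad i=1,\dots,N-1,\tag{7}$$

*which spends the rest of the budget in the initial update. It satisfies $A_T\le\rho A_T^*$ for all $b>0$.*

**Proof:** Here $h_i=\sqrt2(1-\sqrt{i/N})$, so $h_1\le r$ and the policy is feasible. We compare sums with integrals and use $1-\sqrt t\le-\ln\sqrt t$ to obtain

$$m\le\int_0^1\sqrt2(1-\sqrt t)\,dt=\frac\eta2,\qquad z\ge\int_0^1t^{1/(\sqrt2b)}dt=\frac{\sqrt2b}{1+\sqrt2b}.$$

By Lemma 1, we may assume that $b\le3/8$.

Since $y_i\le(y_i+\epsilon)e^{-c_i/b}$, we have

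$$y_i\le\frac{b\epsilon}{c_i}=\frac b2\left(\sqrt{2i\epsilon}+\sqrt{2(i+1)\epsilon}\right).$$

The concavity of the square root then gives

$$Q=\epsilon+2\epsilon\sum_{i<n}y_i\le\epsilon+2b\int_0^1\sqrt{2t}\,dt=\epsilon+2\eta b.\tag{8}$$

Also, $1/M\ge1/(N+1)\ge2\epsilon/3$, so

$$2\rho A_T^*\ge\rho(2b-b^2)+\tfrac54\epsilon(1-b)^2.\tag{9}$$

If $b\le1/10$, then $z\ge b$. Hence, $2A_T\le\epsilon+2\rho b-2b^2$, which is at most the right side of (9).

If $1/10\le b\le3/8$, let $\lambda=b/(1-b)$. We average (6) and (8) with weights $\lambda$ and $1-\lambda$, add $2bw$, and maximize over $w$. This yields

$$2A_T\le\big[2\eta b(1-\lambda)+\lambda+b(1-b)\big]+\epsilon\big[1-\lambda-b+\lambda\epsilon/4\big].$$

The first bracket equals $\rho(2b-b^2)-\lambda b\,(\eta(1+b)-1)$, and $\eta(1+b)>1$. The second is at most $1-\frac{15}8b\le\frac54(1-b)^2$. Comparison with (9) completes the proof. ∎

For the remaining budgets, equal durations after the initial update are sufficient. The product $M'Q$ in the next proof is the variance ratio of the sample mean to the best linear unbiased estimator for a first-order Markov process. This ratio was studied in [12]; we derive the bound we need directly.

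**Lemma 3.** *If $r\le\eta$, let $n=N+1$ and $L=r$. If $\eta<r<\sqrt2(1-N^{-1/2})$, let $n=N$ and $L=\eta$. In both cases, the regular policy with $c_i=L/(n-1)$ and an initial update of duration $r-L$ satisfies $A_T\le\rho A_T^*$ for all $b>0$.*

**Proof:** The policy uses $N$ updates and has $2m=L\le\eta$. We may therefore assume that $b\le3/8$. Let $\theta=\tanh(c_1/2b)$ and $M'=1+(n-1)\theta$. We first note that

$$M'\le M\le\tfrac32M'-\tfrac12.$$

In the first case, $M=M'$. In the second, $N>9$, so $N\le\frac32(n-1)$, and also $r\le\sqrt2=\frac32L$. The bounds follow because $N\tanh(r/2Nb)$ is increasing in both $N$ and $r$, and is homogeneous of degree one in $(N,r)$.

Since $x_i-y_i=\theta(x_i+y_i)$, summing the areas of the aging periods gives $Q=\epsilon(z+w/\theta)$. Equivalently,

$$n\theta Q+(1-\theta)z=1.\tag{10}$$

By (6), $Q\le2z-z^2$. Thus, (10) implies $1\le2zM'\le2zM$. It also implies $M'Q=1+(1-\theta)(Q-z)$, and therefore

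$$MQ\le\tfrac32+\tfrac32(Q-z)^+-\tfrac12Q\le\tfrac32+\left(\tfrac z2-z^2\right)^+\le\tfrac{25}{16}.$$

With $\mu=1/M$, we conclude that

$$2A_T\le\tfrac{25}{16}\mu+2b-b\mu\le\rho\left(2b-b^2+\mu(1-b)^2\right).$$

The last inequality is affine in $\mu\in[0,1]$. It holds at $\mu=0$ since $2\le\rho(2-b)$, and at $\mu=1$ since $\frac{25}{16}+b\le\frac{31}{16}<\rho$. ∎

The next lemma shows that the needs of very slow and very fast receivers conflict.

**Lemma 4.** *For fixed $r$, the number $\underline R=\liminf_{N\to\infty}R_{\rm exp}$ satisfies $(\underline R-1)(\underline R-\delta)\ge8\delta/9$.*

**Proof:** Consider any policy, and let $R$ be its worst-case ratio. Letting $b\to\infty$ in (5) gives $1+2m\le R$. Now fix $b<1$, and define

$$g(h)=\frac1b\sum_{i:\,h_i>h}s_ie^{-(h_i-h)/b},\qquad h>0.$$

During an update, $bg(h)$ is the age when $h$ units of update time remain. Hence,

$$\int g=w,\qquad\int hg\le m,\qquad Q=z^2+2b\int g^2.$$

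We use the classical Carlson-type inequality $m\int g^2\ge4w^3/9$. To verify it when $w>0$, put $k=3m/w$ in

$$kw-m\le\int(k-h)^+g\,dh\le\Big(\frac{k^3}3\int g^2\Big)^{1/2}.$$

For large $N$, we have $M\ge r/(2b)$, so $2A_T^*\le2b/\delta$. Therefore,

$$z^2+2b\Big(w+\int g^2\Big)\le2bR/\delta.$$

It follows that $w\ge1-\sqrt{2bR/\delta}$ and $(R-1)(R/\delta-w)\ge8w^3/9$. We let $N\to\infty$ along policies with $R\to\underline R$, and then let $b\to0$. ∎

Lemmas 2 and 3 cover all $r$ when $N\ge2$, and Lemma 4 gives $\underline R\ge\delta+\eta\sqrt\delta$. We summarize the exponential model as follows.

**Theorem 1.** *For all $N\ge2$ and $r>0$, we have $R_{\rm exp}\le1+2\sqrt2/3$. Moreover,*

$$\lim_{r\to\infty}\ \liminf_{N\to\infty}R_{\rm exp}=1+\frac{2\sqrt2}3.$$

## IV. Linearly Decaying Age Model

Let $v=1/(1+\alpha)$, so that $\dot a=1-u/v$ while the age is positive. The ratio in (1) is continuous in $v\in(0,1]$, so we may include the positive endpoints of any range of $v$. Define

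$$G(v)=1+N(1-v),\qquad v^*=\frac{N+1}N\delta,\qquad\Phi(v)=2vA_T^*.$$

The minimum age found in [1, Section IV] is given by

$$\Phi(v)=\begin{cases}\dfrac v{G(v)},&v\le v^*,\\[2mm]\dfrac{r^2(1-v)}{Nv}+\dfrac{(Tv-r)^2}v,&v\ge v^*.\end{cases}\tag{11}$$

Its derivative is

$$\Phi'(v)=\frac{N+1}{G(v)^2}\quad(v\le v^*),\qquad\Phi'(v)=T^2\Big(1-\frac{\delta v^*}{v^2}\Big)\quad(v\ge v^*).\tag{12}$$

Both expressions equal $T^2/(N+1)$ at $v^*$, so $\Phi'$ is positive, continuous and increasing. Also, $\Phi'(1)\le N+1$, since the second expression equals $1+2r-r^2/N$ at $v=1$.

We begin with an area bound, stated for a general decay law for use in Section V. In the linear model, it gives $A_T^*\ge1/(2G(v))$ for all $v$.

**Lemma 5.** *Let $0<v<1$ and $0<l\le\infty$, and suppose that $f\le1/v-1$ at ages up to $l$. If a policy with at most $N$ updates, on a session of any length, ages for a total time $S$ below level $l$, then $\int\min(a,l)\,dt\ge S^2/(2G(v))$.*

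**Proof:** Let $\tilde x_i,\tilde y_i,\tilde z$ be $x_i,y_i,z$ truncated at $l$. Then $S=\tilde z+\sum_i(\tilde x_i-\tilde y_i)$. The truncated age rises with slope one and falls with speed at most $1/v-1$. Thus, twice its area is at least

$$\tilde z^2+\sum_i\frac{\tilde x_i^2-\tilde y_i^2}{1-v}\ge\tilde z^2+\sum_i\frac{(\tilde x_i-\tilde y_i)^2}{1-v}\ge\frac{S^2}{G(v)},$$

where the last step is the Cauchy–Schwarz inequality. ∎

Our approach is to design a fractional policy, show that no policy beats it at all rates, and then round it to $N$ updates. A *profile* is a nondecreasing function $\tau:[0,1]\to(0,T]$ with $\int_0^1\tau=1$. It defines the update density

$$p(\xi)=|\{v:\tau(v)<\xi\}|,$$

where $\xi=T-t$ is the remaining time and $|\cdot|$ is Lebesgue measure. Informally, a receiver with parameter $v$ falls behind during the last $\tau(v)$ units of time.

The density $p$ is nondecreasing, and $\int_0^Tp=r$. Since $(v-p(\xi))^+=|\{v'\le v:\tau(v')\ge\xi\}|$, we also have

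$$\Psi(v):=\int_0^v\tau^2=2\int_0^T\xi\,(v-p(\xi))^+d\xi.\tag{13}$$

**Lemma 6.** *For every profile and every policy, there is a $\xi\in(0,T]$ with $v=p(\xi)>0$ such that the age with parameter $v$ satisfies $\int_{T-\xi}^Ta\,dt\ge\Psi(v)/(2v)$.*

**Proof:** Let $W(\xi)=\int_0^\xi\zeta\,(u(T-\zeta)-p(\zeta))\,d\zeta$. Since $u$ and $p$ have the same integral, integration by parts gives

$$0=\frac{W(T)}T+\int_0^T\frac{W(\xi)}{\xi^2}\,d\xi.$$

We have $W\ge0$ wherever $p=0$, and $p(T)>0$. Hence, some $\xi$ has $v=p(\xi)>0$ and $W(\xi)\le0$. For this $v$, we have $a(t)\ge\int_{T-\xi}^t(1-u/v)$ when $t\ge T-\xi$. Integrating,

$$\int_{T-\xi}^Ta\,dt\ge\int_0^\xi\zeta\Big(1-\frac{u(T-\zeta)}v\Big)d\zeta\ge\int_0^\xi\zeta\Big(1-\frac{p(\zeta)}v\Big)d\zeta=\frac{\Psi(v)}{2v}.$$

The equality follows from (13) and the monotonicity of $p$. ∎

To round $p$, we cut $[0,T]$ into $N$ consecutive blocks, each with $\int(1-p(T-t))\,dt=1/N$. Their lengths satisfy $d_1\ge\dots\ge d_N$. In block $k$, the *rounded policy* first updates for $c_k=d_k-1/N$, and then ages for $1/N$. The next lemma bounds the cost of this step.

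**Lemma 7.** *For $0<v<1$, the rounded policy satisfies $A_T\le\Psi(v)/(2v)+E$, where*

$$E\le\min\left\{\frac1{N(1-v)},\ \ \frac{\tau(1)}N,\ \ \frac{N+1}{2N^2(1-v)}+\frac{\tau(v)}N\right\}.\tag{14}$$

**Proof:** Update $k$ can clear an age of $1/N$ exactly when $(1-v)d_k\ge1/N$. Let $j$ be the last such index, with $j=1$ if there is none. Let $B=\sum_{k>j}d_k$.

The age is zero at the end of updates $1,\dots,j$, and positive afterwards. Its graph therefore consists of $j-1$ triangles of area $1/(2N^2(1-v))$, and a final piece of area

$$\int_0^{B+1/N}\xi\,\big(1-u(T-\xi)/v\big)\,d\xi.$$

Within each block, $u$ has the same integral as $p$ and is placed at the largest values of $\xi$. By (13), the part of this integral over $[0,B]$ is thus at most $\Psi(v)/(2v)$. The remaining area is

$$E=\frac{j-1}{2N^2(1-v)}+\frac1{2N^2}+\frac BN.$$

The first bound in (14) follows from $B\le(N-j)/(N(1-v))$.

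For the second, $d_k\ge1/(N(1-v))$ for $2\le k\le j$, so $NE\le1/N+\sum_{k\ge2}d_k$. This is at most $\tau(1)$, because $p=1$ for $\xi>\tau(1)$, while $1-p$ has integral $1/N$ over the first block.

For the third, if $j<N$, then the average of $p$ over block $j+1$ is less than $v$. That block contains a point with $\xi\le\tau(v)$, so $B\le\tau(v)+1/(N(1-v))$. If $j=N$, then $B=0$. The bound follows in both cases. ∎

We now choose the profile that equalizes the ratio across rates, as far as the session length allows.

**Theorem 2.** *For $N\ge1$ and $r>0$, let $\bar R$ be the unique solution of*

$$\int_0^1\min\Big\{T,\sqrt{\bar R\,\Phi'(v)}\Big\}\,dv=1.\tag{15}$$

*Then $\bar R\le R_{\rm lin}\le\bar R+4$. If $r\ge N$, then*

$$\bar R=\frac{N^2}{(N+1)\ln^2(N+1)}.$$

*As $N\to\infty$, we have $\sup_rR_{\rm lin}=(1+o(1))N/\ln^2N$.*

**Proof:** As $\bar R$ grows, the integral increases continuously from $0$ to $T>1$, and strictly while it is below $T$. Hence, (15) has a unique solution. Let $\tau$ be the integrand. Then $\Psi\le\bar R\Phi$, with equality for $v\le p(T)$. Lemma 6 gives $R_{\rm lin}\ge\bar R$.

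By (3), $\bar R\le N+1$, so the cap $T$ has no effect for $v\le\min(v^*,1)$. Integrating with (12),

$$1\ge\int_0^{\min(v^*,1)}\tau=\frac{\sqrt{\bar R(N+1)}}N\,\ln\min(T,N+1).\tag{16}$$

If $r\ge N$, then $v^*\ge1$ and equality holds, which gives the closed form.

For the upper bound, (3) settles $N\le2$. For $N\ge3$, we have $\tau(1)\le N$. This is clear if $T\le N$, and otherwise (16) gives $\tau(1)\le\sqrt{\bar R(N+1)}\le N/\ln N$. Lemmas 5 and 7 now yield

$$E\le\min\Big\{1,\frac1{N(1-v)}\Big\}\le\frac2{G(v)}\le4A_T^*.$$

Thus, the rounded policy has ratio at most $\bar R+4$.

It remains to bound $\bar R$ uniformly in $r$. If $T\ge N/\ln^4N$, then (16) gives $\bar R\le(1+o(1))N/\ln^2N$. Otherwise, $v^*<1$. Since $T(1-v^*)=1-r/N$, the condition $\int\tau=1$ reads

$$\int_0^{v^*}\tau=\frac rN+\int_{v^*}^1(T-\tau).\tag{17}$$

Suppose that $\bar R\ge2$. By (12), $\tau(v)<T$ requires $v<v^*(1-1/\bar R)^{-1/2}\le v^*(1+1/\bar R)$. Each term on the right of (17) is therefore at most $2r/\bar R$. The left side is at least $\sqrt{\bar R/N}\ln T\ge\sqrt{\bar R/N}\,r/T$. Hence, $\bar R\le(4T)^{2/3}N^{1/3}=o(N/\ln^2N)$. ∎

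Next, we fix $r$ and close the additive gap. We also allow prior knowledge of a range for $\alpha$, provided that the range contains the critical rate $1/r$.

**Theorem 3.** *Fix $r>0$ and $0\le\alpha_1<1/r<\alpha_2\le\infty$. Let $\mathcal F$ consist of the linear laws with $\alpha_1<\alpha<\alpha_2$, and define*

$$v_1=\frac1{1+\alpha_2},\qquad\Lambda=\frac{v_1}{\sqrt{1-v_1}}+\ln\frac{1-v_1}{1-\delta},\qquad K=\Big(\frac r{6\Lambda}\Big)^{2/3}N^{1/3}.$$

*Then $R_{\mathcal F}=K+\frac{19}{30}+o(1)$ as $N\to\infty$. In particular, this holds for $R_{\rm lin}$ with $\Lambda=\ln(1+r)$.*

**Proof:** We first construct a profile that leaves room for the rounding cost. Let $\phi(v)=1/G(v_1)$ for $v<v_1$, and $\phi(v)=\Phi'(v)$ otherwise. Then $\phi$ is nondecreasing, and $\int_0^v\phi=\Phi(v)$ for $v\ge v_1$. For large $N$ and $R\in[K/2,2K]$, set

$$\tau(v)=\min\Big\{T,\sqrt{R\phi(v)-\phi(\min(v,v^*))}\Big\}.$$

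Direct integration gives

$$\int_0^{v^*}\tau=\Lambda\sqrt{(R-1)/N}\,\big(1+O(1/N)\big).$$

For $v\ge v^*$, we substitute $\sigma=R(1-\delta v^*/v^2)$. Since $R/N=O(R^{-2})$,

$$\begin{aligned}\int_{v^*}^1(T-\tau)&=\frac{T\sqrt{\delta v^*}}{2R}\int_{R/(N+1)}^{1+1/(N+1)}\frac{1-\sqrt{\sigma-1/(N+1)}}{(1-\sigma/R)^{3/2}}\,d\sigma\\&=\frac r{6R}\Big(1+\frac9{20R}+O(R^{-2})\Big).\end{aligned}$$

By continuity, some $R\in[K/2,2K]$ satisfies (17), so that $\tau$ is a profile. For this $R$,

$$(R/K)^{3/2}=1+\frac{19}{20R}+O(R^{-2}),$$

and hence $R=K+\frac{19}{30}+o(1)$. It remains to show that $R_{\mathcal F}=R+o(1)$.

Let $\bar v=p(T)=\delta+O(1/R)$. All positive values of $p$ lie in $[v_1,\bar v]$, which is within the allowed range for large $N$. For every allowed $v$, we have $\Psi(v)/(2v)\le RA_T^*$. On $[v_1,\bar v]$, the difference $R\Phi-\Psi$ equals $v/G(v)$ up to $v^*$, and changes by $O(1/(RN))$ after that. Therefore, uniformly on this interval,

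$$\frac{\Psi(v)}{2v}=RA_T^*-\frac1{2N(1-v)}+o(1/N).\tag{18}$$

Let $v^\circ=\delta+N^{-2/5}$. By (12), $\tau(v^\circ)=o(1)$, so $v^\circ\le\bar v$. By (11), $A_T^*\ge N^{-4/5}/2$ for $v\ge v^\circ$.

For the upper bound, we use the rounded policy. If $v\le v^\circ$, then (18) and the third bound in (14) give $A_T\le RA_T^*+o(1/N)$. If $v\ge v^\circ$, then $E\le T/N=o(A_T^*)$. By (3), the ratio is at most $R+o(1)$ in both cases.

For the lower bound, take any policy, and let $\xi$ and $v$ be given by Lemma 6. If $v\ge v^\circ$, then (18) gives $A_T\ge(R-o(1))A_T^*$. If $v<v^\circ$, then $\xi\le\tau(v^\circ)=o(1)$. By Lemma 5, the area over $[0,T-\xi]$ is then at least

$$\frac{(1-\xi)^2}{2G(v)}=\frac1{2N(1-v)}-o(1/N).$$

Adding this to (18) again gives $A_T\ge(R-o(1))A_T^*$. ∎

Theorems 2 and 3 also hold for randomized policies judged by their expected age. Indeed, the bound in the proof of Lemma 6 is affine in $u$ and applies to its mean, while Lemma 5 holds for each realization.

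## V. General Decaying Age Model

In this section, the whole function $f$ is unknown. We fix $r$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over decay laws and policies. Let

$$l_0=N^{-5/6},\qquad v_0=\min\Big\{\frac1{1+f(l_0)},\ 1-\frac1{T^2}\Big\}.$$

We first bound the time that any policy spends above each age level.

**Lemma 8.** *For any policy, let $H(l)=|\{t:a(t)>l\}|$, so that $A_T=\int_0^\infty H$. Then*

$$H(l)\ge1-rf(l)-l,\qquad\int_0^{l_0}H\ge\frac{1-o(1)}{2N(1-v_0)}.\tag{19}$$

**Proof:** The function $\min(a,l)$ rises by at least $1-H(l)$ in total, falls by at most $rf(l)$, and ends at a value of at most $l$. This gives the first bound.

If $H(l_0)\ge N^{-1/12}$, then $\int_0^{l_0}H\ge N^{-11/12}$. Otherwise, Lemma 5 gives $\int_0^{l_0}H\ge(1-N^{-1/12})^2/(2G(v_0))$. Since $1-v_0\ge T^{-2}$, the second bound follows in both cases. ∎

These bounds show that, up to a constant factor, no class of decay laws is harder than the linear one.

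**Theorem 4.** *For fixed $r$ and $N\to\infty$,*

$$R_{\rm lin}\le R_{\rm all}\le\big(3^{2/3}+o(1)\big)R_{\rm lin}.$$

**Proof:** The first inequality holds by inclusion. For the second, let $R$ be of order $N^{1/3}$, let $\kappa=\sqrt{R/N}$, and define

$$p(\xi)=\begin{cases}(1-\kappa/\xi)^+,&\xi\le T\kappa,\\ r/(T-\xi/R),&\xi>T\kappa.\end{cases}$$

For large $N$, this density is nondecreasing and bounded away from one. Its integral is $r-\kappa\ln T+(1+o(1))\,r/(2R)$. By continuity, the integral equals $r$ for some

$$R=(1+o(1))\Big(\frac r{2\ln T}\Big)^{2/3}N^{1/3}=\big(3^{2/3}+o(1)\big)R_{\rm lin},$$

where we used Theorem 3. We round $p$ as in Section IV. The resulting policy does not depend on $f$, and $d_1=O(1/N)$.

Now fix $f$. We have $y_1=0$, and the $y_k$ are nondecreasing by induction, because the $c_k$ are nonincreasing. Also, $y_k-y_{k-1}\le1/N$. If $y_k>0$, then the age is at least $y_k$ throughout update $k$, so

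$$y_k-y_{k-1}\le1/N-c_kf(y_k).$$

Let $Y(t)$ increase linearly from $y_{k-1}$ to $y_k$ over block $k$. Then $a\le Y+2/N$. For $0\le t\le T-d_1$, we use the shifted variable $\xi=T-d_1-t$. The block containing $t$ has $c_k/d_k\ge p(\xi)$, so

$$\dot Y\le1-p(\xi)\big(1+f(Y)\big)\qquad\text{whenever }\dot Y>0.\tag{20}$$

Since $a\le1$, integration by parts gives

$$A_T\le\int_0^{T-d_1}\xi\,\dot Y\,dt+O(1/N).$$

Let $H$ be the function in Lemma 8 for an arbitrary competing policy. We split the last integral into three parts.

*1) Times with $Y\le l_0$:* These contribute at most $Tl_0=o(R/N)$.

*2) Times with $Y>l_0$ and $\xi>T\kappa$:* These form an interval $I$, over which $Y$ rises from $l_0$ by some $\Delta\ge0$. We multiply (20) by $T-\xi/R\ge3T/4$ and use (19). Wherever $\dot Y>0$, this gives

$$\xi/R\le H(Y)+Y-\tfrac34T\dot Y.$$

By the Cauchy–Schwarz inequality, $T\int_I\dot Y^2\ge\Delta^2$. Hence,

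$$\frac1R\int_I\xi\dot Y\,dt\le\int_{l_0}^\infty H+l_0\Delta+\frac{\Delta^2}2-\frac{3\Delta^2}4\le\int_{l_0}^\infty H+l_0^2.$$

*3) Times with $Y>l_0$ and $\xi\le T\kappa$:* If $v_0=1/(1+f(l_0))$, then (20) bounds $\xi\dot Y$ by $\big(\xi-(\xi-\kappa)^+/v_0\big)^+$. The graph of this function is a triangle of area $\kappa^2/(2(1-v_0))$. If $v_0=1-T^{-2}$, then $\dot Y\le1$ gives the same bound on the integral. By (19), this part contributes at most $(1+o(1))R\int_0^{l_0}H$.

Adding the three parts, and noting that $l_0^2=o(1/N)$, we obtain

$$A_T\le(1+o(1))R\int_0^\infty H+o(R/N).$$

Taking the infimum over competing policies and using (3) gives $A_T\le(1+o(1))RA_T^*$. ∎

## VI. Numerical Results

In this section, we evaluate our expressions in three examples.

In the first example, the decay is exponential, with $T=5$, $T_c=4$ and $N=4$. The policy of [1] for $\alpha\le1$ spends the whole budget at the start, and its ratio tends to $N+1=5$ as the true rate grows. The policy designed for $\alpha\to\infty$ spaces equal updates evenly, and its ratio tends to $1+r=5$ as the true rate vanishes. The policy of Lemma 2 has updates of durations approximately $3.293$, $0.293$, $0.225$ and $0.189$, each followed by a gap of $0.25$. Its ratio tends to about $1.655$ as $\alpha\to0$ and to $1.25$ as $\alpha\to\infty$, and it never exceeds $1.943$.

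In the second example, the decay is linear and $r\ge N$. Theorem 2 gives $4.64<R_{\rm lin}<8.65$ for $N=100$, and $20.9<R_{\rm lin}<25$ for $N=1000$.

In the third example, the decay is linear, with $T=5$ and $T_c=2$, so the critical rate is $1.5$. The coefficient of $N^{1/3}$ in Theorem 3 is approximately $0.362$. If $\alpha$ is known to lie between $1.4$ and $1.6$, the coefficient falls only to about $0.359$. If the whole decay law is unknown, Theorem 4 gives a coefficient of at most $0.753$.

## VII. Conclusion and Future Directions

We studied soft update schedules that are fixed without knowledge of the decay rate. Under exponential decay with $N\ge2$, the loss is bounded by the sharp constant $1+2\sqrt2/3$. Under linear decay, it grows as $N^{1/3}$ for a fixed update budget, and as $N/\ln^2N$ for the worst budget. For a fixed budget, the order $N^{1/3}$ remains achievable over all continuous nondecreasing decay laws.

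Two constants remain open. Theorem 4 locates the leading coefficient of $R_{\rm all}$ only within a factor of $3^{2/3}$. In the exponential model with fixed $r$, we do not know when the lower bound of Lemma 4 is attained. Another direction is to give the provider a few noisy observations of the age, and to ask how many are needed to keep the loss bounded in the linear model.
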